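# Three monotonicity inequalities relating the Levenberg-Marquardt and central trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

For a continuously differentiable convex function on a compact polyhedron in standard form, scaled so that its analytic center is the vector of ones, Behling, Gonzaga and Haeser proved that the Levenberg-Marquardt (L-M) trajectory is tangent to the central path at that center. They also proved that, for large values of the parameter, it yields well-centered interior primal-dual points. We give a short, self-contained proof of their theorem. It applies the monotonicity of the gradient three times, and needs no Taylor expansion, Hessian or limiting argument for level sets. The same computation gives an explicit threshold for the parameter and, beyond this threshold, a dimension-free bound on the distance between the two trajectories.

Keywords: central path, Levenberg-Marquardt, analytic center, monotonicity, primal-dual
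Classification code: 90C25; 90C51.

## 1 Introduction

This note concerns two trajectories associated with the problem

$$\begin{array}{ll} \text{minimize} & f(x) \\ \text{subject to} & Ax = b \\ & x \geq 0, \end{array} \tag{1}$$

with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $f:\mathbb R^n\to\mathbb R$. Our hypotheses are those of Behling, Gonzaga and Haeser [1]. The function $f$ is convex and continuously differentiable, the feasible set $\Omega$ is bounded, and $\Omega^0:=\{x\in\Omega\mid x>0\}$ is nonempty. The variables are scaled so that the analytic center, the minimizer of $p_{\log}(x):=-\sum_i\log x_i$ on $\Omega^0$, is $\chi=e=(1,\dots,1)$.

**The trajectories.** For $\mu>0$, the central point and the L-M point are

$$x_{CP}(\mu):=\operatorname{argmin}\{f(x)+\mu p_{\log}(x)\mid x\in\Omega^0\},$$

$$x_{LM}(\mu):=\operatorname{argmin}\{f(x)+\tfrac{\mu}{2}\|x-e\|^2\mid Ax=b\}.$$

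Both objectives are strictly convex. The first tends to infinity as $x$ approaches $\Omega\setminus\Omega^0$, and the second is coercive because $f$ has an affine minorant. Hence both points exist and are unique.

The main theorem of [1], restated below as Theorem 1, has four items. Two are algebraic identities or estimates, which we verify essentially as in [1]. The other two, tangency and interiority, are derived there from a lemma on general strongly convex penalties. That lemma obtains convergence from the compactness of level sets, and then finds the limiting direction from a second-order Taylor expansion of the penalty and a Lipschitz estimate for its Hessian.

We dispense with the lemma by comparing the two trajectories directly. Along the primal-dual L-M trajectory the *arithmetic* mean of $x_i$ and $s_i/\mu$ equals $1$, while along the central path their *geometric* mean equals $1$. Monotonicity bounds the distance between the trajectories by the gap between these two means at the central point. This gap is a nonnegative vector, so its norm is at most the sum of its entries, and monotonicity bounds that sum too.

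The tools are classical. The inequality in Lemma 1 is standard for monotone complementarity problems (see [3]), and its use with the Cauchy-Schwarz inequality is the argument of Minty [4] and Moreau [5] for the nonexpansiveness of resolvents. It was recently used in [2] to bound the distance to the endpoint of a different central path. Also, $x_{LM}(\mu)$ is a proximal Newton step from $e$ for the barrier problem, so an error of quadratic order is to be expected from the theory of self-concordant functions in [6, 7]. None of these works is needed for the proof.

Section 2 fixes the notation, Section 3 contains the whole proof, and Section 4 draws a consequence for the algorithm of [1].

## 2 Preliminaries

We write $P$ for the orthogonal projection onto $\mathcal K(A):=\{d\mid Ad=0\}$ and $\|\cdot\|$ for the Euclidean norm. Products $x\cdot s$ and inverses $x^{-1}$ are taken componentwise. Let

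$$\Gamma:=\{(x,s)\in\mathbb R^n\times\mathbb R^n\mid Ax=b,\ P(\nabla f(x)-s)=0\}.$$

The *interior feasible primal-dual points* form the subset $\Gamma^\circ$ of $\Gamma$ on which $x>0$ and $s>0$. As in [1], the dual L-M trajectory and the proximity measure are

$$s_{LM}(\mu):=\mu(2e-x_{LM}(\mu)),\qquad \sigma(x,s,\mu):=\left\|\frac{x\cdot s}{\mu}-e\right\|.$$

The first-order conditions for the analytic center, for $x=x_{LM}(\mu)$ and for $y=x_{CP}(\mu)$ are, respectively,

$$Pe=0,\qquad P\nabla f(x)=-\mu(x-e),\qquad P\nabla f(y)=\mu Py^{-1}. \tag{2}$$

In the second one we used $x-e\in\mathcal K(A)$.

## 3 Primal-dual relations between the trajectories

### 3.1 An auxiliary result

**Lemma 1** *If $(z,s)$ and $(z',s')$ belong to $\Gamma$, then $(z-z')^\top(s-s')\ge0$.*

**Proof:** Since $z-z'\in\mathcal K(A)$, the product equals $(z-z')^\top(\nabla f(z)-\nabla f(z'))$, which is nonnegative by convexity. $\square$

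### 3.2 The theorem

**Theorem 1** *Assume the hypotheses of Section 1 and let $g:=P\nabla f(e)$. Then:*

(i) *$P(\nabla f(x_{LM}(\mu))-s_{LM}(\mu))=0$ for every $\mu>0$;*

(ii) *$\sigma(x_{LM}(\mu),s_{LM}(\mu),\mu)\le\|x_{LM}(\mu)-e\|^2$ for every $\mu>0$;*

(iii) *the two trajectories are tangent at $e$, that is,*

$$\lim_{\mu\to\infty}\mu\,(x_{LM}(\mu)-e)=\lim_{\mu\to\infty}\mu\,(x_{CP}(\mu)-e)=-g;$$

(iv) *$(x_{LM}(\mu),s_{LM}(\mu))\in\Gamma^\circ$ for every $\mu>\|g\|$.*

This is Theorem 1 of [1]. Item (iii) spells out tangency in the sense in which it is proved there, and item (iv) makes the condition "$\mu$ sufficiently large" explicit.

**Proof:** Fix $\mu>0$ and write $x:=x_{LM}(\mu)$, $y:=x_{CP}(\mu)$ and $\varepsilon:=\|g\|/\mu$. By (2), the three pairs

$$\big(x,\ \mu(2e-x)\big),\qquad \big(y,\ \mu y^{-1}\big),\qquad \big(e,\ \mu e+g\big)$$

belong to $\Gamma$. For the first pair, this is (i). Item (ii) holds because $x\cdot(2e-x)-e=-(x-e)\cdot(x-e)$, and the norm of a nonnegative vector is at most the sum of its entries.

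Let $r:=y+y^{-1}-2e$, so that $r_i=(y_i-1)(1-1/y_i)\ge0$. Apply Lemma 1 to each two of the three pairs, and divide by $\mu$:

$$\begin{array}{lll}
(x-e)^\top\big(e-x-g/\mu\big)\ge0, &\text{ hence } & \|x-e\|^2\le\varepsilon\|x-e\|;\\[3pt]
(y-e)^\top\big(y^{-1}-e-g/\mu\big)\ge0, &\text{ hence } & \sum_i r_i\le\varepsilon\|y-e\|;\\[3pt]
(y-x)^\top\big(r-(y-x)\big)\ge0, &\text{ hence } & \|y-x\|^2\le\|r\|\,\|y-x\|.
\end{array}$$

Thus $\|x-e\|\le\varepsilon$ and

$$\|y-x\|\le\|r\|\le\sum_i r_i\le\varepsilon\|y-e\|\le\varepsilon\|y-x\|+\varepsilon^2.$$

For $\mu>\|g\|$, that is, for $\varepsilon<1$, we have shown that

$$\|x-e\|\le\varepsilon,\qquad \|y-x\|\le\frac{\varepsilon^2}{1-\varepsilon}. \tag{3}$$

The first bound gives $0<x<2e$, which proves (iv). As $\mu\to\infty$ it also gives $x\to e$, so $\mu(x-e)=-P\nabla f(x)\to-g$. The second bound gives $\mu(y-x)\to0$, and (iii) follows. $\square$

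The case $g=0$ is included: by (3), both trajectories are then constant.

**Remark.** The second bound in (3) is the best one that depends only on $\varepsilon\in(0,1)$. Take $\Omega=\{x\ge0\mid e^\top x=n\}$ and $f(x)=-x_1$, so that $\|g\|^2=1-1/n$. Let $t:=1/\mu=\varepsilon/\|g\|$, with $n$ large enough that $t<1$. By (2), $x_1=1+t(1-1/n)$, and there is a $\lambda$ with $y_1=1/(\lambda-t)$ and $y_j=1/\lambda$ for $j\ge2$. The equation $e^\top y=n$ forces $\lambda\ge1$. So $y_1$ stays bounded as $n\to\infty$, and the same equation gives $\lambda\to1$. Therefore $y_1-x_1\to1/(1-\varepsilon)-1-\varepsilon=\varepsilon^2/(1-\varepsilon)$.

## 4 Application to the interior point scheme

The first phase of the algorithm in [1] computes L-M points for $\mu_k=\beta^k\mu_0$, where $\mu_0>0$ and $\beta>1$, until it reaches a neighborhood of the central path. Consider the neighborhood defined by $(x,s)\in\Gamma^\circ$ and $\sigma(x,s,\mu)\le\rho$, with $0<\rho<1$.

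If $\mu\ge\|g\|/\sqrt\rho$, then $\varepsilon\le\sqrt\rho<1$. By (iv) the L-M pair is interior, and by (ii) and (3) it satisfies $\sigma\le\varepsilon^2\le\rho$. The phase therefore ends no later than the first $k$ with $\beta^k\mu_0\ge\|g\|/\sqrt\rho$. If it is started at such a value of the parameter, a single L-M point suffices.

## 5 Concluding remarks

The theorem of [1] follows from the three monotonicity inequalities between the L-M point, the central point and the analytic center. These inequalities also show that the two trajectories are $O(\mu^{-2})$ apart as $\mu\to\infty$, although $f$ is only assumed to be convex and once continuously differentiable. The argument uses the specific form of the logarithmic barrier. It does not reprove the lemma of [1] on general penalties, which the theorem does not require.
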